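\documentclass[a4paper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\BP}{\noindent{\bf Proof. }}
\newcommand{\EP}{\hspace*{\fill}$\blacksquare$\medskip}

\title{\LARGE\bf Worst-case rates for model reduction of\\ mass-spring-damper networks by clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error that clustering into $k$ cells can guarantee for a mass-spring-damper network, whatever its graph and size. The error is the squared $\calH_2$-norm from an external force to the dissipation output. We assume that the masses are at least $1$ and that every edge carries a damper at least $\beta>0$ times its spring constant. On the frequencies above $\omega_0>0$ the worst-case error is $k^{-\sin\delta+o(1)}$, where $\tan\delta=\beta\omega_0$. On all frequencies, if $\beta\le1$ and the spring constants are at least $1$, it is of exact order $1/(1+\beta\log k)$. In this class clustering can require exponentially many cells, whereas an unstructured projection requires polynomially many states. If each mass also has friction at least $\alpha>0$ times its value, the worst-case error is $k^{-2\zeta/(1+\zeta^2)+o(1)}$ with $\zeta=\sqrt{\alpha\beta}$, provided that $\zeta\le\sqrt2-1$, or that $\zeta<1$ and each damper equals $\beta$ times its spring constant. All lower bounds hold for trees with unit masses.
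\end{abstract}

\section{Introduction}
This paper takes up a question left open by two earlier ones. In \cite{MTC} the $\calH_2$-error of clustering a consensus network was computed for almost equitable partitions. Monshizadeh and van der Schaft \cite{MS} carried this over to mass-damper systems, found an error that depends only on the masses, and stated the same expression for mass-spring-damper systems. Most networks have no useful almost equitable partition, and \cite{MS} asks what can be said about other partitions. Behind this lies the basic question about the method: does a large network have {\it any} accurate clustering with few cells?

Our main contribution is an answer for second-order systems, with upper and lower bounds of matching rate. Suppose that the masses are at least $1$ and that every edge has a damper $r_e>0$ and a spring $\kappa_e\ge0$ with $r_e\ge\beta\kappa_e$, where $\beta>0$. Consider the squared error of the best partition into $k$ cells, in the worst case over all such networks with one input.
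\begin{enumerate}
\item On the frequencies above $\omega_0>0$ this error is $k^{-\sin\delta+o(1)}$, where $\delta=\arctan\beta\omega_0$ is the {\it loss angle} (Theorems \ref{t:high} and \ref{t:powerlow}).
\item If $\beta\le1$ and all $\kappa_e\ge1$, the full $\calH_2$-error lies between two absolute multiples of $1/(1+\beta\log k)$ (Theorems \ref{t:log} and \ref{t:loglow}). A small error $\varepsilon$ thus costs $\exp\Theta(1/(\beta\varepsilon))$ cells, although an unstructured model of order $O((\beta\varepsilon)^{-5})$ attains it (Proposition \ref{p:free}).
\item If each mass $m_x$ has friction at least $\alpha m_x$, the full $\calH_2$-error is $k^{-2\zeta/(1+\zeta^2)+o(1)}$, where $\zeta=\sqrt{\alpha\beta}>0$. Here we need $\zeta\le\sqrt2-1$, or else $\zeta<1$ and $r_e=\beta\kappa_e$ (Theorems \ref{t:friction} and \ref{t:powerlow}).
\end{enumerate}
The upper bounds extend to several inputs. In the first two cases the partition comes from one convex quadratic program per input, which does not involve the springs.

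Error bounds for clustering have been studied extensively; see \cite{IKIA,J,CKS}, the survey \cite{CS}, and \cite{LZ} for recent projection-dependent bounds. The closest works are \cite{J}, which treats a general partition by passing to a nearby graph for which it is almost equitable, and \cite{CKS}, which evaluates the error for second-order networks through Gramians. The present work departs from these in two ways: (1) it bounds the {\it number of cells} independently of the graph, instead of estimating the error of a given partition; (2) it gives lower bounds valid for {\it every} partition. We are not aware of earlier results of either kind for mass-spring-damper networks.

Several tools are borrowed. We use Agmon's method of weights \cite{Agmon} together with a Hardy inequality built from a Green function; on graphs these are developed in \cite{KPP,KP}. The sine law was suggested by the sector of analyticity of Markov semigroups on $L^p$ \cite{LiPe}. The quadratic program describes the divisible sandpile \cite{LePe}, and has been used for local graph clustering \cite{FWY}. The lower bounds use a discrete version of the exponential horn of acoustics \cite{Webster}.

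\subsection{Background and notation}
All graphs are finite, undirected and connected, with $n$ vertices and incidence matrix $D$. For an edge $e=\{x,y\}$ we write $\nabla_eu=u_x-u_y$; the orientation will not matter. The {\it network matrix} with complex vertex weights $a_x$ and edge weights $b_e$ is $H=\diag(a_x)+D\diag(b_e)D^T$, and its form is
\[
H(u,u')=\sum_xa_xu_x\overline{u'_x}+\sum_eb_e\nabla_eu\,\overline{\nabla_eu'} .
\]
If all weights are positive, then $H$ is positive definite, $H^{-1}$ has positive entries, and $(H^{-1})_{xx}$ is the maximum of $|u_x|^2/H(u,u)$.

Unit vectors are denoted by $\ev_x$, the vector of ones by $\ones$, and the Euclidean (Frobenius) norm by $|\cdot|$. Products, quotients and inequalities of vectors are entrywise. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

\section{Model reduction by clustering for second-order network systems}
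Let $M=\diag(m_x)$, $K=\diag(\kappa_e)\ge0$ and $R=\diag(r_e)>0$ contain the masses, springs and dampers. We also allow friction to the ground, $R_0=\diag(r_x)\ge0$; in \cite{MS} one has $R_0=0$. The elongations $q$ and velocities $v$ satisfy
\begin{equation}\label{e:sys}
\dot q=D^Tv,\qquad M\dot v=-DKq-L_dv+Ef,\qquad y=\Gamma v,\qquad
\Gamma=\begin{bmatrix}R^{1/2}D^T\\R_0^{1/2}\end{bmatrix},
\end{equation}
where $L_d=\Gamma^T\Gamma$ and the $n_u$ columns of $E$ are unit vectors. As in \cite{MS}, $|y|^2$ is the dissipated power. Our standing assumption is that, for some $\beta>0$,
\begin{equation}\label{e:ass}
m_x\ge1\ \text{ for all }x,\qquad r_e\ge\beta\kappa_e\ \text{ for all }e .
\end{equation}
With $L_s=DKD^T$ and $Y(s)=sM+L_d+L_s/s$, the transfer matrix is $G=\Gamma Y^{-1}E$.

We identify a partition of the vertices with its characteristic matrix $P$. The reduced model of \cite{MS} links the masses in each cell rigidly. It is again a mass-spring-damper network, with transfer matrix
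\[
\hat G=\Gamma P(P^TYP)^{-1}P^TE .
\]
The inverses exist at $s=\ii\omega$, $\omega>0$. Indeed, if $u^*Y(\ii\omega)u=0$, then the real part shows that $u$ is constant and the imaginary part that $u=0$. We put
\[
\Xi_{\omega_0}(P)=\frac1\pi\int_{\omega_0}^\infty|G(\ii\omega)-\hat G(\ii\omega)|^2d\omega,\qquad
\Xi(P)=\Xi_0(P)=\norm{G-\hat G}_{\calH_2}^2 .
\]
The change of time scale
\begin{equation}\label{e:scale}
(K,R,R_0)\mapsto(t^2K,tR,tR_0)
\end{equation}
leaves $\Xi$ unchanged and replaces $\beta$ by $\beta/t$.

The error is a sum over the inputs. In all derivations we therefore take $E=\ev_o$ for one forced vertex $o$, and write
\[
v=Y(\ii\omega)^{-1}\ev_o,\qquad \hat v=P\big(P^TY(\ii\omega)P\big)^{-1}P^T\ev_o .
\]
On the imaginary axis we have $G=\Gamma v$ and $|G|^2=\RE v_o$, and likewise for $\hat G$ and $\hat v$. For $\lambda>0$ let
\[
H_\lambda=\lambda M+L_d,\qquad \phi(\lambda)=\lambda(H_\lambda^{-1})_{oo}.
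\]
The function $\phi$ is continuous, nondecreasing and at most $1$, and $\phi(\lambda)/\lambda$ is nonincreasing.

\begin{lemma}\label{l:low}
For $s>0$, both $\int_0^s|G|^2d\omega$ and $\int_0^s|\hat G|^2d\omega$ are at most $\pi s(Y(s)^{-1})_{oo}\le\pi\phi(s)$. In particular $\Xi(P)\le4$.
\end{lemma}
\BP
The rational function $Z=(Y^{-1})_{oo}$ has nonnegative real part in the right half-plane. This real part therefore dominates the Poisson integral of its boundary values:
\[
Z(s)\ge\frac2\pi\int_0^\infty\frac{s\,|G|^2}{s^2+\omega^2}\,d\omega\ge\frac1{\pi s}\int_0^s|G|^2d\omega .
\]
The same argument applies to the reduced model. Finally, $P(P^TY(s)P)^{-1}P^T\preceq Y(s)^{-1}\preceq H_s^{-1}$.
\EP

\subsection{Choice of the partition}
We say that $P$ {\it retains} a vertex set $S$ if $\ev_x\in\im P$ for all $x\in S$. For a partition, this means that the vertices of $S$ are singleton cells. The estimates of this section use only this property and the fact that $P$ is real and of full column rank.

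Let $k\ge3$ be real. If $k\ge n$, let $S_k$ be the set of all vertices. Otherwise let $S_k$ be the support of a minimizer of
\begin{equation}\label{e:qp}
\tfrac12u^TL_du-u_o+\tfrac1k\ones^TMu\qquad\text{over }u\ge0 .
\end{equation}
A minimizer exists, since the first term controls $(\max u-\min u)^2$ and $\ones^TM\ones>k$. The next statement is a form of Hopf's maximal inequality.

\begin{proposition}\label{p:S}
The set $S_k$ has at most $k$ elements, and $\lambda(H_\lambda^{-1}\ev_o)_x\le1/k$ for all $x\notin S_k$ and all $\lambda>0$.
\end{proposition}
\BP
Let $k<n$. The optimality conditions read $\ev_o\le L_du+M\ones/k$, with equality on $S_k$. Summing over $S_k$ and using $\sum_{x\in S_k}(L_du)_x\ge0$ gives $\sum_{x\in S_k}m_x\le k$. The conditions also imply $\ev_o\le H_\lambda(u+\ones/(\lambda k))$. Hence $H_\lambda^{-1}\ev_o\le u+\ones/(\lambda k)$.
\EP

We denote by $P_k$ the partition that retains the sets $S_k$ of all inputs and puts the remaining vertices in one cell. It has at most $n_uk+1$ cells.

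\subsection{The error at a single frequency}
A network with springs obeys no maximum principle. The following proposition compares it with a positive network, which does.

\begin{proposition}\label{p:key}
Fix $\omega>0$ and $\rho\in\mathbb C$, and let $a_x,b_e$ be the weights of $\tilde Y=\rho Y(\ii\omega)$. Let $H$ be a network matrix with positive weights $w_x,w_e$. Suppose that, for some $0<\eta\le\frac12$ and $0<\gamma\le1$,
\[
\RE a_x\ge w_x,\qquad(1-\eta)w_e\le\RE b_e\le w_e,\qquad\RE b_e\ge\gamma|b_e| .
\]
Put $\norm u^2=\RE\tilde Y(u,u)$, $g=H^{-1}\ev_o$ and $\sigma=(1-\eta)^2\gamma$.
\begin{enumerate}
\item[(i)] We have $\norm v^2=\RE(\rho\bar v_o)$ and $|v_o|\le2|\rho|g_o$, and the same holds for $\hat v$.
\item[(ii)] If $\theta>0$ and $P$ retains $\{x:g_x>\theta g_o\}$, then
\[
\norm{v-\hat v}^2\le144\,\eta^{-1}\theta^\sigma\big(\norm v^2+\norm{\hat v}^2\big).
\]
\end{enumerate}
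\end{proposition}
\BP
We have $\tilde Y(v,u)=\rho\bar u_o$ for all $u$, and $\tilde Y(\hat v,u)=\rho\bar u_o$ for all $u$ in the complex image of $P$. Also $(1-\eta)H(u,u)\le\norm u^2$. Thus $|v_o|^2\le2g_o\norm v^2\le2g_o|\rho||v_o|$, and likewise for $\hat v$. This proves (i). Claim (ii) is trivial if $\theta^\sigma\ge1/4$, so we assume $\theta^\sigma<1/4$.

{\it Step 1: a Hardy inequality.} For an edge $e=\{x,y\}$ and a vector $u$, put $t=\frac12\log(g_x/g_y)$ and
\[
U=\frac{\ee^{-t/2}u_x+\ee^{t/2}u_y}{\sqrt2},\quad V=\frac{\ee^{-t/2}u_x-\ee^{t/2}u_y}{\sqrt2},\quad
A=\sqrt{\cosh t-1}\,|U|,\quad B=\sqrt{\cosh t+1}\,|V| .
\]
Expanding the squares gives
\[
Q_e(u):=A^2+B^2=|\nabla_eu|^2-\tfrac12\nabla_eg\,\nabla_e(|u|^2/g).
\]
Since $Hg=\ev_o$, we have $\sum_ew_e\nabla_eg\,\nabla_e(|u|^2/g)=|u_o|^2/g_o-\sum_xw_x|u_x|^2$. Therefore
\begin{equation}\label{e:hardy}
\sum_e(\RE b_e)\,Q_e(u)\le\sum_ew_eQ_e(u)\le H(u,u)\le\frac{\norm u^2}{1-\eta}.
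\end{equation}

{\it Step 2: conjugation by a weight.} Let $\psi_x=\min\{1,(\theta g_o/g_x)^{\sigma/2}\}$, so that $\psi_o=\theta^{\sigma/2}<1/2$. On each edge, $\tau=\log(\psi_x/\psi_y)$ satisfies $|\tau|\le\sigma|t|$. Hence
\[
\cosh\tau-1\le\sigma^2(\cosh t-1),\qquad|\sinh\tau|\le\sigma|\sinh t| .
\]
Define $T(u,u')=\tilde Y(u,u')-\tilde Y(u/\psi,\psi u')$. The vertex terms cancel, and $T(u,u')=\sum_eb_e\Theta_e$ with
\[
\Theta_e=(\ee^{-\tau}-1)u_x\overline{u'_y}+(\ee^{\tau}-1)u_y\overline{u'_x}
=(\cosh\tau-1)(U\overline{U'}-V\overline{V'})+\sinh\tau\,(U\overline{V'}-V\overline{U'}),
\]
where primes refer to $u'$. Consequently
\[
|\Theta_e|\le\sigma^2(AA'+BB')+\sigma(AB'+BA')\le2\sigma\sqrt{Q_e(u)Q_e(u')} .
\]
For $u'=u$, the first term in the last expression for $\Theta_e$ is real and the second is imaginary. As $|\IM b_e|\le\gamma^{-1}\sqrt{1-\gamma^2}\,\RE b_e$ and $\sigma\le\gamma$, we then have
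\[
\RE(b_e\Theta_e)\le\frac\sigma\gamma\,(\RE b_e)\Big(\gamma^2A^2+2\sqrt{1-\gamma^2}\,AB\Big)\le\frac\sigma\gamma\,(\RE b_e)\,Q_e(u).
\]
Summing over the edges and using \eqref{e:hardy} yields
\begin{equation}\label{e:T}
\RE T(u,u)\le(1-\eta)\norm u^2,\qquad|T(u,u')|\le2\norm u\norm{u'} .
\end{equation}
From now on let $u=\psi v$. Then $\norm u^2-\RE T(u,u)=\RE\tilde Y(v,\psi^2v)=\psi_o^2\norm v^2$, so that
\begin{equation}\label{e:agmon}
\norm u\le\eta^{-1/2}\psi_o\norm v .
\end{equation}

{\it Step 3: the error.} Let $d=v-\hat v$ and $\chi=\psi-\psi_o\ones$. Since $\psi_x=1$ outside the retained set, the vector
\[
\chi v-(1-\psi_o)d=(\psi-\ones)v+(1-\psi_o)\hat v
\]
lies in $\im P$. Thus $\tilde Y(d,\chi v)=(1-\psi_o)\tilde Y(d,d)$. Since $\chi_o=0$ we also have $\tilde Y(v,\chi d)=0$, which can be written as $\tilde Y(\chi v,d)=T(u,d)$. In $\RE[\tilde Y(d,\chi v)+\tilde Y(\chi v,d)]$ the imaginary parts of the weights drop out, so this quantity is at most $2\norm d\norm{\chi v}$. With \eqref{e:T} we obtain
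\[
(1-\psi_o)\norm d^2\le2\norm d\norm{\chi v}+2\norm u\norm d\le\norm d\,\big(4\norm u+2\psi_o\norm v\big).
\]
Now \eqref{e:agmon} gives $\norm d\le12\eta^{-1/2}\psi_o\norm v$.
\EP

\subsection{Error bounds above a given frequency}
Write
\[
\gamma(\omega)=\frac{\beta\omega}{\sqrt{1+\beta^2\omega^2}}=\sin\arctan\beta\omega .
\]
Let $P$ retain $S_k$. Fix $\omega_0>0$ and $0<\eta\le\frac12$, and put $\gamma_0=\gamma(\omega_0)$ and $\sigma=(1-\eta)^4\gamma_0$. For $\omega\ge\omega_0$ and $0<\lambda\le\eta\gamma_0\omega$ we take $\rho=1-\ii\lambda/\omega$ and $H=H_\lambda$. Then $|\rho|\le\min\{\frac32,\frac1{1-\eta}\}$, and by \eqref{e:ass} the weights of $\rho Y(\ii\omega)$ satisfy
\[
\RE a_x=r_x+\lambda m_x,\qquad\RE b_e=r_e-\frac{\lambda\kappa_e}{\omega^2}\in[(1-\eta)r_e,r_e],\qquad|b_e|\le\frac{|\rho|r_e}{\gamma_0}.
\]
So Proposition \ref{p:key} applies with $\gamma=(1-\eta)^2\gamma_0$, and by Proposition \ref{p:S} we may take $\theta=1/(k\phi(\lambda))$. Since $|\Gamma d|^2\le H_\lambda(d,d)\le2\norm d^2$, we get
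\begin{equation}\label{e:point}
|G-\hat G|^2\le\frac C\eta\,\big(k\phi(\lambda)\big)^{-\sigma}\Big(|G|^2+|\hat G|^2+\frac\lambda\omega\big(|v_o|+|\hat v_o|\big)\Big).
\end{equation}
Part (i), applied with the largest admissible $\lambda$, gives
\begin{equation}\label{e:vo}
|v_o|,\ |\hat v_o|\le\frac{3\,\phi(\eta\gamma_0\omega)}{\eta\gamma_0\omega}.
\end{equation}

To integrate \eqref{e:point}, we cut the frequency axis where $\phi$ doubles. Starting from $\omega_0$, put $\phi_j=\phi(\omega_j)$ and let $\omega_{j+1}$ be the first point where $\phi=2\phi_j$, or $\infty$ if there is none. On $[\omega_j,\omega_{j+1})$ we use $\lambda=\eta\gamma_0\omega_j$, for which $\phi(\lambda)\ge\eta\gamma_0\phi_j$. By \eqref{e:vo}, the last term in the bracket of \eqref{e:point} is at most $12\phi_j\omega_j/\omega^2$ there. Together with Lemma \ref{l:low}, this shows that the bracket has integral at most $C\phi_j$ over the interval. Hence
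\begin{equation}\label{e:eta}
\Xi_{\omega_0}(P)\le\frac C\eta(\eta\gamma_0k)^{-\sigma}\sum_j\phi_j^{1-\sigma}\le C\eta^{-3}\,k^{-(1-\eta)^4\gamma_0}.
\end{equation}
Here we used $\phi_j=2^j\phi_0\le1$, $1-\sigma\ge\eta$ and $\gamma_0^{-\sigma}\le\gamma_0^{-\gamma_0}\le2$. Choosing $\eta=1/(2\log k)$ and summing over the inputs proves our first theorem.

\begin{theorem}\label{t:high}
Assume \eqref{e:ass}, and let $k\ge3$. For $P=P_k$, and for every partition retaining the same sets,
\[
\Xi_{\omega_0}(P)\le C\,n_u\,k^{-\gamma(\omega_0)}\log^3k\qquad\text{for all }\omega_0>0,
\]
where $C$ is an absolute constant.
\end{theorem}

The expression in \cite{MS} does not involve the edge weights. Theorem \ref{t:high} shows how much of this survives without almost equitability: the graph still plays no role, and the edge weights enter only through the loss angle. Moreover, one partition serves all $\omega_0$ and all choices of the springs.

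\subsection{Error bounds over all frequencies}
Now assume in addition that $\beta\le1$ and $\kappa_e\ge1$ for all $e$. Let $P$ retain $S_k$. We may assume $n>k$, since otherwise the error is zero.

For $1/n\le s\le1$, choose a connected set of $\lceil1/s\rceil$ vertices containing $o$, and let $x$ minimize $|u_x|$ on this set. Then
\begin{equation}\label{e:sob}
|u_o|^2\le2|u_x|^2+2|u_o-u_x|^2\le\frac2s\,u^*(s^2M+L_s)u .
\end{equation}
Thus $(Y(s)^{-1})_{oo}\le2$, and Lemma \ref{l:low} gives
\begin{equation}\label{e:lin}
\int_0^s\big(|G|^2+|\hat G|^2\big)\,d\omega\le4\pi s\qquad(1/n\le s\le1).
\end{equation}

Put $s_k=1/(\beta\log k)\ge1/n$. We claim that $\Xi(P)\le Cs_k$. Since $\Xi\le4$, we may assume $s_k<1$. The frequencies below $s_k$ contribute at most $8s_k$ by \eqref{e:lin}. Those above $1$ contribute at most $C\ee^{-c/s_k}\le Cs_k$, by \eqref{e:eta} with $\eta=\frac12$.

For $s_k\le\omega\le1$ we apply \eqref{e:point} and \eqref{e:vo} with $\omega_0=\omega$, $\eta=\frac12$ and $\lambda=\gamma(\omega)\omega/2$. Then
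\[
\beta\omega^2/4\le\lambda\le\beta\omega^2/2,\qquad\sigma\ge\beta\omega/32,\qquad H_\lambda\succeq\tfrac\beta4(\omega^2M+L_s).
\]
By \eqref{e:sob} we have $\phi(\lambda)/\lambda\le8/(\beta\omega)$, so the last term in the bracket of \eqref{e:point} is at most $24$. At the frequencies where $\phi(\lambda)\ge k^{-1/2}$ we therefore have
\[
|G-\hat G|^2\le C\ee^{-\omega/(64s_k)}\big(|G|^2+|\hat G|^2+24\big).
\]
Applying \eqref{e:lin} on dyadic intervals bounds their contribution by $C\sum_{j\ge0}2^js_k\ee^{-2^j/64}\le Cs_k$. At the other frequencies, \eqref{e:vo} gives $|G|^2,|\hat G|^2\le12k^{-1/2}/(\beta\omega^2)$. These contribute at most $Ck^{-1/2}\log k\le Cs_k$. This proves the claim, and we arrive at the following result.

\begin{theorem}\label{t:log}
Assume \eqref{e:ass} with $\beta\le1$, and $\kappa_e\ge1$ for all edges. Then, for $k\ge3$ and an absolute constant $C$,
\[
\Xi(P_k)\le\frac{C\,n_u}{1+\beta\log k}.
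\]
\end{theorem}

\section{Network systems with friction}
The logarithmic rate arises because the loss angle of the edges tends to zero with the frequency. Friction prevents this. Assume \eqref{e:ass} and $r_x\ge\alpha m_x$ for all $x$, put $\zeta=\sqrt{\alpha\beta}$, and suppose that
\begin{equation}\label{e:zeta}
0<\zeta\le\sqrt2-1,\qquad\text{or}\qquad0<\zeta<1\ \text{ and }\ R=\beta K .
\end{equation}
Let $\delta=2\arctan\zeta$, so that $\sin\delta=2\zeta/(1+\zeta^2)$. The addition formula for the tangent gives
\begin{equation}\label{e:angle}
\arctan(\alpha/\omega)+\arctan\beta\omega\ge\delta,\qquad\text{with equality at }\omega=\sqrt{\alpha/\beta}.
\end{equation}
By \eqref{e:scale} we may take $\alpha=\beta=\zeta$. In this section constants depend on $\zeta$, and since $\Xi\le4$ we may take $k$ large.

Put $\omega_1=\beta^{-1}\tan\delta$. If we retain $S_{k/2}$, the frequencies above $\omega_1$ contribute at most $Ck^{-\sin\delta}\log^3k$, by Theorem \ref{t:high}. Those below $1/k$ contribute at most $C/k$, by Lemma \ref{l:low} and $Y(s)\succeq\alpha I$.

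For $1/k\le\omega\le\omega_1$ put
\[
\varepsilon=\frac1{\log k},\qquad\eta=\frac{2\varepsilon}{\sin(\delta/2)}\le\frac12,\qquad\rho=\ee^{\ii(\delta-\arctan\beta\omega-\varepsilon)} .
\]
By \eqref{e:ass} and \eqref{e:angle}, the weights of $\rho Y(\ii\omega)$ satisfy
\[
-\varepsilon\le\arg a_x\le\tfrac\pi2-\varepsilon,\qquad\delta-\varepsilon-\tfrac\pi2\le\arg b_e\le\delta .
\]
In the first case of \eqref{e:zeta} we have $\delta\le\pi/4$. In the second case $\arg b_e$ equals its lower bound. In both cases it follows that
\[
\RE b_e\ge|b_e|\sin(\delta-\varepsilon),\qquad\RE a_x\ge|a_x|\sin\varepsilon\ge\lambda:=\alpha\sin\varepsilon .
\]
In particular $|\Gamma d|^2\le\norm d^2/\sin\varepsilon$ for every vector $d$.

Divide $[1/k,\omega_1]$ into $J\le C\log^2k$ intervals of logarithmic length at most $\varepsilon$. On one such interval, define $H$ by $w_x=\lambda$ and $w_e=\max_\omega\RE b_e$. Since $|\omega\,db_e/d\omega|\le2|b_e|\le2\RE b_e/\sin(\delta/2)$, we have $\RE b_e\ge(1-\eta)w_e$ throughout the interval. The vector $g=H^{-1}\ev_o$ satisfies $\lambda\sum_xg_x=1$. We retain the vertices with $\lambda g_x>2J/k$, of which there are at most $k/(2J)$.

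Proposition \ref{p:key} now applies with $\theta=2J/(k\lambda g_o)$ and $\sigma=(1-\eta)^2\sin(\delta-\varepsilon)\ge\sin\delta-C\varepsilon$. It gives $\norm v^2,\norm{\hat v}^2\le2g_o$, and since $\lambda g_o\le1$,
\[
|G-\hat G|^2\le\frac{C}{\eta\lambda\sin\varepsilon}\Big(\frac{2J}k\Big)^\sigma(\lambda g_o)^{1-\sigma}\le Ck^{-\sin\delta}\log^5k .
\]
In total at most $k$ vertices per input have been retained. Integrating over $[1/k,\omega_1]$ completes the proof of the next theorem.

\begin{theorem}\label{t:friction}
Assume \eqref{e:ass}, $r_x\ge\alpha m_x$ for all $x$, and \eqref{e:zeta}. For every $k\ge3$ there is a partition $P$ with at most $n_uk+1$ cells such that
\[
\Xi(P)\le C_\zeta\,n_u\,k^{-2\zeta/(1+\zeta^2)}\log^5k,
\]
where $C_\zeta$ depends only on $\zeta$.
\end{theorem}

For Rayleigh damping, $L_d=\alpha M+\beta L_s$, the number $\zeta$ is the smallest damping ratio that a mode can have.

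\section{Optimality of the rates}
The partitions used so far consist of singletons and one large cell. We now show that in the worst case no other partition has a better rate, even if its cells are allowed to be disconnected. In the examples, a horn carries energy from the input to a hub. The hub feeds $2k$ branches, no two of which move alike.

\begin{lemma}\label{l:pair}
Suppose that $2k$ marked vertices are joined to a hub by edge-disjoint paths, each with $\sum_e1/r_e\le\varrho$. Let $P$ have at most $k$ cells, and let $\Omega$ be a frequency interval. Then every measurable function $\hat v(\omega)\in\im P$ satisfies
\[
\int_\Omega|\Gamma(v-\hat v)|^2d\omega\ge\frac k{4\varrho}\,\min_{x\ne x'\ \mathrm{marked}}\int_\Omega|v_x-v_{x'}|^2d\omega .
\]
\end{lemma}
\BP
There are at least $k/2$ disjoint pairs $x,x'$ of marked vertices that share a cell. For such a pair, $d=v-\hat v$ satisfies $d_x-d_{x'}=v_x-v_{x'}$. By the Cauchy--Schwarz inequality, the two paths of the pair contribute at least $|v_x-v_{x'}|^2/(2\varrho)$ to $|\Gamma d|^2$.
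\EP

\subsection{The horn}
Let $R_0=\alpha M$ with $\alpha\ge0$, and let $r_e=\beta\kappa_e$ unless stated otherwise. Write
\[
a=\alpha+\ii\omega,\qquad b=\beta+1/(\ii\omega),\qquad z=a/b .
\]
It suffices to construct trees with integer masses. Indeed, replace a mass $m$ by a unit mass to which $m-1$ unit masses are attached by springs $\Lambda$ and dampers $\beta\Lambda$. Eliminating these leaves gives the vertex weight $a(1+(m-1)/(1+z/\Lambda))$, which tends to $am$ as $\Lambda\to\infty$. The velocities of the original vertices thus converge uniformly on compact intervals of $(0,\infty)$, and so does the bound of Lemma \ref{l:pair}.

The horn has parameters $0<h\le1$ and $\kappa>0$. It is a path $0,1,\dots,\ell$ with masses $m_j=\lceil\ee^{2hj}\rceil$ and a spring $\kappa\ee^{2hj}$ between $j-1$ and $j$. The input acts at $0$, and $\ell$ is the hub. Let $f_j$ be the force entering vertex $j$ from the left, so that
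\[
f_0=1,\qquad f_j=b\kappa\ee^{2hj}(v_{j-1}-v_j),\qquad f_{j-1}=f_j+am_{j-1}v_{j-1}.
\]
Put $\varphi_j=\kappa^{-1/2}\ee^{-2hj}f_j$, $X=1/(hb\sqrt\kappa)$ and $X'=a/(h\sqrt\kappa)$. Then $(v_{j-1},\varphi_{j-1})^T=F_j(v_j,\varphi_j)^T$, where, for bounded $X$ and $X'$,
\begin{equation}\label{e:F}
F_j=F+O(h\ee^{-2hj}),\qquad
F=\begin{bmatrix}1&hX\\hX'&\ee^{2h}+h^2XX'\end{bmatrix}
=I+h\begin{bmatrix}0&X\\X'&2\end{bmatrix}+O(h^2).
\end{equation}
The errors $O(h\ee^{-2hj})$ come from rounding the masses, and their sum is $O(1)$. The last matrix in \eqref{e:F} has eigenvalues $1\pm\sqrt{1+XX'}$. If the branches are such that $|\varphi_\ell|\le C|v_\ell|$, then $\varphi_0=\kappa^{-1/2}$ implies
\begin{equation}\label{e:hub}
|v_\ell|\ge c\,\kappa^{-1/2}\,|F_1\cdots F_\ell|^{-1}.
\end{equation}

\subsection{The power laws}
Let $\alpha\beta<1$, and fix $\omega_*>0$ and $\varepsilon>0$. Put
\begin{equation}\label{e:delta}
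\delta=\arctan(\alpha/\omega_*)+\arctan\beta\omega_*\in(0,\pi/2).
\end{equation}
In this subsection constants may depend on $\alpha,\beta,\omega_*,\varepsilon$, but not on $k$.

At $\omega_*$ we have $\arg z=\pi-\delta$. Choose $\kappa$ by $\kappa h^2=|z(\omega_*)|/(2\cos\delta)$. Then $X$ and $X'$ do not depend on $h$, and at $\omega_*$
\[
1+XX'=1-2\ee^{-\ii\delta}\cos\delta=(\sin\delta+\ii\cos\delta)^2 .
\]
The spectral radius of $F$ is therefore $\exp(h(1+\sin\delta)+O(h^2))$. Fix $h$ so small that this is less than $\exp(h(1+\sin\delta+\varepsilon))$. In a suitable operator norm, $F$ obeys the latter bound on a compact interval $\Omega$ with left endpoint $\omega_*$. Let $\ell$ be minimal with $\ee^{2h\ell}\ge k$. Then \eqref{e:F} gives
\begin{equation}\label{e:prod}
|F_1\cdots F_\ell|^2\le Ck^{1+\sin\delta+\varepsilon}\quad\text{on }\Omega .
\end{equation}

Fix an integer $N\ge2/\varepsilon$. A branch is a path of $N$ unit masses hanging from the hub, with springs $1/t_1,\dots,1/t_N$, where $t\in(0,1)^N$. We mark its last vertex. Let $\ones_j\in\mathbb R^N$ be the indicator vector of $\{j,\dots,N\}$. The Laplacian of the branch, grounded at the hub, has inverse $\sum_jt_j\ones_j\ones_j^T$. By Cramer's rule the marked vertex has velocity $v_\ell/p_t(z)$, where
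\[
p_t(z)=\det\Big(I+z\sum_jt_j\ones_j\ones_j^T\Big).
\]
By the Cauchy--Binet formula, the coefficient of $z^j$ is a positive combination of all squarefree monomials of degree $j$ in $t$. Its lexicographically leading monomial is $t_1\cdots t_j$. Hence the coefficients of $z,\dots,z^N$ are algebraically independent, and their Jacobian does not vanish identically. It follows that $t\mapsto p_t$ is bi-Lipschitz on some closed cube in $(0,1)^N$.

Choose $2k$ points of this cube at mutual distance at least $ck^{-1/N}$, and attach the corresponding branches. The zeros of $p_t$ are real and $z(\omega)$ is not, so $c\le|p_t(z)|\le C$ on $\Omega$. In particular each branch draws a force of at most $C|v_\ell|$ from the hub. Thus $|\varphi_\ell|\le C|v_\ell|$, and \eqref{e:hub} applies. Since $z(\Omega)$ is infinite, $(\int_\Omega|p(z)|^2d\omega)^{1/2}$ is a norm on the polynomials of degree at most $N$. With \eqref{e:prod} we conclude that distinct marked vertices satisfy
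\[
\int_\Omega|v_x-v_{x'}|^2d\omega\ge c\,k^{-2/N}\min_\Omega|v_\ell|^2\ge c\,k^{-1-\sin\delta-2\varepsilon}.
\]
Applying Lemma \ref{l:pair} with $\varrho=N/\beta$, and renaming $\varepsilon$, gives the following theorem.

\begin{theorem}\label{t:powerlow}
Let $\alpha\ge0$ and $\beta,\omega_*,\varepsilon>0$ with $\alpha\beta<1$, and define $\delta$ by \eqref{e:delta}. There is $c>0$ with the following property. For every integer $k\ge3$ there is a tree with unit masses, one input, $R_0=\alpha M$ and $R=\beta K$, for which every partition with at most $k$ cells satisfies
\[
\Xi(P)\ge\Xi_{\omega_*}(P)\ge c\,k^{-\sin\delta-\varepsilon}.
\]
\end{theorem}

Taking $\alpha=0$ and $\omega_*=\omega_0$ shows that the exponent in Theorem \ref{t:high} is optimal. Taking $\omega_*=\sqrt{\alpha/\beta}$ does the same for Theorem \ref{t:friction}.

\subsection{The logarithmic law}
To match Theorem \ref{t:log}, the branches must differ by a constant fraction of their motion. We achieve this by writing a binary code into the resonance frequencies of each branch.

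Let $\alpha=0$ and $0<\beta\le1$. Constants are again absolute. We may assume $\beta\log k\ge1$: otherwise we increase $k$ to $\lceil\ee^{1/\beta}\rceil$, for which $1\le\beta\log k\le2$. Let $\varepsilon$ be a sufficiently small absolute constant, and put
\[
N=\lceil8\log_2(2k)\rceil,\quad h=\frac\varepsilon{\beta N}\le\varepsilon,\quad\mu=\Big\lceil\frac N{h^2}\Big\rceil,\quad r=h\mu N,\quad\Omega=[2h,3h],\quad\nu=\frac\omega h .
\]
The Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy} provides, for $N\ge8$, at least $2^{N/8}$ binary words of length $N$ at mutual Hamming distance at least $N/8$. So we can choose $2k$ vectors $t\in\{0,\frac12\}^{13N}$, supported on $5N<j\le6N$, any two of which differ in at least $N/8$ places.

The branch $t$ has a marked vertex $x_t$ of unit mass, joined to the hub by a spring $1$ and a damper $r\ge1$. To $x_t$ we attach $13N$ masses $\mu$, the $j$-th by a spring $\mu h^2(j+t_j)/N\ge1$. Put
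\[
\xi=-\frac{Nz}{h^2}=\frac{N\nu^2}{1+\ii\varepsilon\nu/N},\qquad\Sigma_t=\sum_{j=1}^{13N}\frac1{j+t_j-\xi}.
\]
Eliminating the $j$-th mass adds $\ii\omega\mu(j+t_j)/(j+t_j-\xi)$ to the vertex weight of $x_t$. Consequently
\begin{equation}\label{e:divider}
v_{x_t}=\frac{B\,v_\ell}{B+W_t},\qquad B=1+\frac1{\ii\omega r},\qquad W_t=\ii\nu\Big(\frac1{\mu N}+13+\frac\xi N\Sigma_t\Big).
\end{equation}
Here $1\le|B|\le2$, and $\RE W_t\ge0$ because $rW_t$ is the admittance of a passive network. Thus $|v_{x_t}|\le2|v_\ell|$, and the branch draws a force of at most $6r|v_\ell|$ from the hub.

We first bound $\Sigma_t$. On $\Omega$ we have $3N\le\RE\xi\le9N$ and $4\varepsilon\le|\IM\xi|\le27\varepsilon$. Let $j_0$ be an integer nearest to $\RE\xi$. The terms of $\Sigma_t$ with $|j-j_0|\le1$ have modulus at most $1/(4\varepsilon)$. The others equal $1/(j-j_0)+O((j-j_0)^{-2})$, and their sum is $O(1)$ by cancellation around $j_0$. Hence $|W_t|\le C$ on $\Omega$.

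Next we separate the branches. Suppose that $t_j=0$, $t'_j=\frac12$ and $|\RE\xi-j|\le\varepsilon$. The $j$-th term of $\Sigma_t$ then has modulus at least $1/(28\varepsilon)$, and that of $\Sigma_{t'}$ at most $4$. For $l\ne j$ the $l$-th terms differ by $O((l-j)^{-2})$, uniformly in small $\varepsilon$. So $|\Sigma_t-\Sigma_{t'}|\ge1$ if $\varepsilon$ is small enough. As $\omega$ runs through $\Omega$, the number $\RE\xi$ covers $[4N,8N]$, and $|d\xi/d\omega|\le CN/h$. Each place where $t$ and $t'$ differ therefore supplies a set of such frequencies of measure at least $ch/N$, and these sets are disjoint. By \eqref{e:divider},
\begin{equation}\label{e:sep}
\int_\Omega|v_{x_t}-v_{x_{t'}}|^2d\omega\ge c\,h\min_\Omega|v_\ell|^2\qquad(t\ne t').
\end{equation}

For the horn we take $\kappa=1$ and $\ell$ minimal with $\ee^{2h\ell}\ge kr$. Then $|\varphi_\ell|\le C|v_\ell|$. Since $r\le2N^3/\varepsilon$, we have $h\ell\le CN$, and hence $\beta h^2\ell\le C$. Moreover $X'=\ii\nu$ and $X=\ii\nu+O(\beta h)$.

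Let $F^0$ be the matrix $F$ with $X=X'=\ii\nu$. Its trace is real and its determinant is $\ee^{2h}$. As $h\to0$, the matrix $(F^0-I)/h$ converges, uniformly in $\nu\in[2,3]$, to a matrix with the distinct eigenvalues $1\pm\ii\sqrt{\nu^2-1}$. For small $\varepsilon$, the eigenvalues of $F^0$ are therefore complex conjugates of modulus $\ee^h$, and $F^0$ has an eigenbasis of bounded condition number. Multiplying the matrices $F_j=F^0+O(\beta h^2+h\ee^{-2hj})$ in this basis gives $|F_1\cdots F_\ell|\le C\ee^{h\ell}$.

By \eqref{e:hub}, $|v_\ell|^2\ge c/(kr)$ on $\Omega$. Lemma \ref{l:pair} with $\varrho=1/r$ and \eqref{e:sep} now give $\Xi(P)\ge ch\ge c/(\beta\log k)$. We have proved the following.

\begin{theorem}\label{t:loglow}
For every $0<\beta\le1$ and every integer $k\ge3$ there is a tree with unit masses, one input, $R_0=0$, $\kappa_e\ge1$ and $r_e\ge\beta\kappa_e$, for which every partition with at most $k$ cells satisfies
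\[
\Xi(P)\ge\frac c{1+\beta\log k},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The lower bound on the springs in Theorem \ref{t:log} cannot be omitted. Apply Theorem \ref{t:loglow} with $\beta=1/\log k$, and rescale by \eqref{e:scale} to any prescribed value of $\beta$. The resulting trees satisfy \eqref{e:ass} and have error at least $c/2$, however large $k$ is.

Note also that Lemma \ref{l:pair} allows arbitrary velocities of the cells. Theorems \ref{t:powerlow} and \ref{t:loglow} thus remain valid if the parameters or the dynamics of the reduced model are redesigned, as long as its output is $\Gamma\hat v$ with $\hat v$ constant on cells. The obstruction disappears when the projection is not required to come from a partition.

\begin{proposition}\label{p:free}
Under the assumptions of Theorem \ref{t:log}, with one input and $0<\varepsilon<\frac12$, there is a real matrix $P$ of full column rank with at most $C(\beta\varepsilon)^{-5}$ columns such that $\Xi(P)\le C\varepsilon$.
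\end{proposition}
\BP
Put $k=\varepsilon^{-2}$, $\vartheta=\beta\varepsilon/4$ and $\Delta=\vartheta^4$. We may assume $n>k$. Let $\im P$ be spanned by the $\ev_x$ with $x\in S_k$, and by the real and imaginary parts of $v(\omega')$, where $\omega'$ runs through a geometric grid of ratio $1+\Delta$ in $[\varepsilon,1/\beta]$ starting at $\varepsilon$. The dimension is at most $C\vartheta^{-5}$. By \eqref{e:lin} and the derivation of Theorem \ref{t:high}, the frequencies outside $[\varepsilon,1/\beta]$ contribute at most $C\varepsilon$.

Inside this interval, let $a_x,b_e$ be the weights of $Y(\ii\omega)$, and put $[u]^2=\sum|a_x||u_x|^2+\sum|b_e||\nabla_eu|^2$. The weights lie in a sector of opening $\pi-\arctan\beta\varepsilon$, so $|u^*Y(\ii\omega)u|\ge\vartheta[u]^2$. This gives $[v]\le\vartheta^{-1}\omega^{-1/2}$. Between $\omega$ and the preceding grid point $\omega'$ the weights change by factors $1+O(\Delta)$, whence $[v-v(\omega')]\le C\Delta\vartheta^{-2}\omega^{-1/2}$. Galerkin orthogonality then yields
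\[
|G-\hat G|\le[v-\hat v]\le\vartheta^{-1}[v-v(\omega')]\le C\vartheta\,\omega^{-1/2}.
\]
The square of this bound integrates to at most $C\vartheta^2\log(1/\vartheta)\le C\varepsilon$.
\EP

\section{Conclusions and Outlook}
We have determined worst-case rates of clustering for mass-spring-damper networks in which every edge is damped and the masses are bounded below. Above a fixed frequency, the exponent is the sine of the loss angle. With friction, and under \eqref{e:zeta}, the exponent of the full $\calH_2$-error is $2\zeta/(1+\zeta^2)$. Without friction, and with springs bounded below, the error still tends to zero uniformly over all graphs, but only like $1/\log k$. In that class, clustering can be exponentially more expensive than unstructured projection.

The factors $k^{o(1)}$ in the power laws remain undetermined, as does the exponent for non-proportional damping with $\zeta>\sqrt2-1$. It would also be interesting to know whether Proposition \ref{p:key} has a time-domain counterpart that covers nonlinear springs.

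\end{document}
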